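# BEYOND HELLINGER: THE EXACT COST OF CONTAMINATION FOR ρ-CLASSIFIERS, AND HOW TO AVOID IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much contamination does the plug-in classifier of a ρ-estimator tolerate? We determine its worst-case asymptotic excess risk exactly. At contamination level ε this risk is $(4+o(1))\sqrt\varepsilon$, and it reaches one at $\varepsilon=(7-4\sqrt2)/17\approx7.9\%$. The square root is forced by Hellinger robustness: already in logistic regression, every estimator that stays in the model and satisfies a Hellinger oracle inequality incurs it. Outside the model the conflict disappears. We construct one estimator that satisfies oracle inequalities for total variation, Hellinger distance and a continuum of intermediate losses simultaneously, with a universal constant. Its plug-in classifier has the optimal contamination term $\varepsilon/(1-\varepsilon)$.

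## 1 INTRODUCTION

A fitted softmax model is used both to report class probabilities and to predict labels. Anonymous (2027) fits such models by ρ-estimation (Baraud et al., 2017; Baraud & Birgé, 2018), proves an oracle inequality for squared Hellinger loss, and bounds the excess classification risk by the square root of that loss. When a fraction ε of the data is contaminated, the resulting guarantee is of order $\sqrt\varepsilon$. The best achievable term is $\varepsilon/(1-\varepsilon)$. This gap could come from the proof, from the particular estimator, or from a conflict between robust estimation and robust classification. We determine which.

Earlier work points to the gap. Chen et al. (2016) observe that Hellinger testing theory gives suboptimal bounds under Huber contamination. Baraud (2021) builds a separate estimator for each loss and notes that, in Gaussian models, the upper bound for ρ-estimators is weaker than the one for total variation estimators, which go back to Yatracos (1985). Compton & Li (2026) obtain Hellinger guarantees for minimum-distance estimators. Bias of order $\sqrt\varepsilon$ is known for regression M-estimators (Yohai & Zamar, 1997), and leverage points are known to collapse the logistic likelihood estimator (Croux et al., 2002). To our knowledge, the contamination curve of ρ-estimation has not been computed, and the compatibility of the Hellinger and total variation oracle inequalities has not been settled.

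Our construction borrows several ideas. Bousquet et al. (2019) leave the model by seeking a distribution that is no farther than the truth from any candidate. Kale et al. (2026) pursue this for total variation, treating distances as experts. We use the multiplicative update of Cesa-Bianchi et al. (2007) in the manner of defensive forecasting (Vovk et al., 2005), with tests clipped as in Huber (1965). Omnipredictors (Gopalan et al., 2022) also serve many losses at once, though these are prediction losses rather than distances to the true law.

We obtain three results.

- **The exact contamination curve.** We identify the worst-case excess risk of the ρ-classifier at every contamination level. At $\varepsilon=1\%$ it is about $40\%$.
- **A barrier inside the model.** For estimators with values in the model and Hellinger approximation factor of order κ, the optimal contamination term is of order $\varepsilon+\sqrt{\varepsilon/\kappa}$.
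- **One estimator for all losses.** A single estimator, which uses no knowledge of ε, satisfies all the oracle inequalities between total variation and Hellinger loss and has the optimal contamination term in classification.

Section 2 fixes the setting. Section 3 treats estimators with values in the model, and Section 4 presents the new estimator. All proofs are in the appendix.

**Notation.** Write $[K]=\{1,\dots,K\}$, let $\Delta_K$ be the probability simplex, and let $\sigma(s)=1/(1+e^{-s})$. For $p,q\in\Delta_K$, set $h^2(p,q)=1-\sum_k\sqrt{p_kq_k}$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The letter $C$ denotes universal constants that may change from line to line.

## 2 Statistical Setting

We observe $n\ge4$ i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times[K]$ with law $P$, covariate marginal $P_X$ and conditional law $Q^\star$. Let $\mathcal F$ be a countable class of logit functions $f:\mathcal X\to\mathbb R^K$, and let $Q_f(\cdot\mid x)=\mathrm{softmax}(f(x))$. We keep the entropy condition of Anonymous (2027) throughout, but need no lower bound on the class probabilities.

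**Assumption 1.** *There are $V,A\ge1$ such that $\log\mathcal N(\eta,\mathcal F,d_\infty)\le V\log(A/\eta)$ for $0<\eta\le1$, where $d_\infty(f,g)=\sup_{x,k}|f_k(x)-g_k(x)|$.*

Fix a $1/n$-net $\mathcal F_n\subset\mathcal F$ with $\log|\mathcal F_n|\le V\log(An)$. Replacing $f$ by its nearest net point changes $\log Q_f$ by at most $2/n$. For $\xi>0$, put

$$\delta^2=\frac{V\log(An)+\xi}{n}.$$

Contamination at level $\varepsilon\le1/2$ means that

$$P=(1-\varepsilon)P_0+\varepsilon P_1,\tag{1}$$

where $P_1$ is arbitrary and the clean law $P_0$ has marginal μ and conditional law $Q_0$. For a discrepancy $D$ on $\Delta_K$, we write $\bar D(Q,Q')$ and $D^\mu(Q,Q')$ for the integrals of $D(Q(\cdot\mid x),Q'(\cdot\mid x))$ under $P_X$ and μ. For $D=h^2$ we write $\bar h^2$ and $h_\mu^2$.

The plug-in rule of $Q$ is $g_Q(x)=\min\arg\max_kQ(k\mid x)$. Its excess risk on clean data is

$$\mathcal E(Q)=\int\Big[\max_kQ_0(k\mid x)-Q_0(g_Q(x)\mid x)\Big]d\mu(x).\tag{2}$$

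The integrand is at most $2\,\mathrm{TV}(Q_0(\cdot\mid x),Q(\cdot\mid x))$.

The benchmark $\varepsilon/(1-\varepsilon)$ comes from a two-point argument, as in Kearns & Li (1993). Take a constant covariate. A fair coin is an ε-contamination of both coins that give probability $1/(2(1-\varepsilon))$ to one of the two labels. Under one of them, any procedure has excess risk $\varepsilon/(1-\varepsilon)$ with probability at least $1/2$.

## 3 Estimators with Values in the Model

Let $\psi(s)=(s-1)/(s+1)$ and

$$\rho_n(f,g)=\sum_{i=1}^n\psi\left(\sqrt{\frac{Q_g(Y_i\mid X_i)}{Q_f(Y_i\mid X_i)}}\right),\qquad\Upsilon_n(f)=\sup_{g\in\mathcal F}\rho_n(f,g).$$

A ρ-estimator is any $\hat f\in\mathcal F$ with $\Upsilon_n(\hat f)\le\inf_f\Upsilon_n(f)+1$.

### 3.1 The exact contamination curve

For $0\le m\le1$, define

$$\gamma(m)=3-\frac{(1+m)^{3/2}-(1-m)^{3/2}}{m}=\frac{m^2}{8}+\frac{3m^4}{128}+\cdots.$$

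This function increases from $0$ to $3-2\sqrt2$. Set $\varepsilon^\star=(7-4\sqrt2)/17$ and

$$m(\varepsilon)=\gamma^{-1}\Big(\frac{2\varepsilon}{1-\varepsilon}\Big)\quad\text{for }\varepsilon\le\varepsilon^\star,\qquad m(\varepsilon)=1\quad\text{for }\varepsilon\ge\varepsilon^\star.$$

**Theorem 1.** *Suppose that (1) holds with $Q_0=Q_{f_0}$ for some $f_0\in\mathcal F$. With probability at least $1-e^{-\xi}$, every ρ-estimator satisfies*

$$h_\mu(Q_0,Q_{\hat f})\le\sqrt{\frac{2\varepsilon}{1-\varepsilon}}+C\delta,\qquad\mathcal E(Q_{\hat f})\le m(\varepsilon)+C\delta.$$

For the converse, consider logistic regression with an offset. The labels are $\pm1$, the covariate is $(x,o)$ with $x\in\mathbb R^d$, $\|x\|\le M$ and $0\le o\le\tau$, and

$$Q_\theta(y\mid x,o)=\sigma\big(y(\langle\theta,x\rangle+o)\big).\tag{3}$$

The case $\tau=0$ is ordinary logistic regression. The parameter ranges over a countable dense subset of the ball of radius $B$ that contains $\theta_0=bz$, where $\|z\|=1$ and $0<b\le B$. Assumption 1 holds with $V=d$.

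Under $P_0$, let $o=0$, let $X$ be spherically symmetric with $\|X\|\le1$, and let $Q_0=Q_{\theta_0}$. Let $P_1$ be the point mass at $(x,o,y)=(Mz,\tau,-1)$. The quantity

$$\Gamma=\sup_{\|\theta\|\le B}\mathbb E_{P_0}\,\psi\big(\sqrt{2Q_\theta(Y\mid X,0)}\big)$$

does not depend on $M$ or τ. The *two-point design with gap* $m\in(0,1)$ is the case $d=1$, $X=\pm1$ and $\sigma(b)=(1+m)/2$.

**Theorem 2.** *In model (3), suppose that*

$$(1-\varepsilon)\Gamma<\varepsilon\big[1+\psi\big(\sqrt{1+e^\tau}\big)\big].\tag{4}$$

*For every sufficiently large fixed $M$, with probability tending to one as $n\to\infty$, every ρ-estimator satisfies $\langle\hat\theta,\theta_0\rangle<0$ and has clean classification error at least $1/2$. Moreover,*

$$\Gamma\le\min\big\{3-2\sqrt2,\ \mathbb E_{P_0}(2Q_0(1\mid X,0)-1)^2\big\},$$

*and $\Gamma=\gamma(m)$ for the two-point design with gap $m$ and $B=b$.*

The bracket in (4) tends to $2$ as $\tau\to\infty$. In the two-point design, a negative slope has excess risk exactly $m$. This gives the following conclusion.

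**Corollary 3.** *For every $\varepsilon\in(0,1/2]$ and $0<m<m(\varepsilon)$, there are a one-parameter model, a clean law in that model and a contaminating law such that, with probability tending to one, every ρ-classifier has excess risk $m$. Hence $m(\varepsilon)$ is the exact worst-case asymptotic excess risk.*

At $\varepsilon=0.01$, $0.02$ and $0.05$, the values of $m(\varepsilon)$ are about $0.40$, $0.55$ and $0.84$. The offset matters only for the constants. Without it, Theorem 2 gives excess risk about $3.06\sqrt\varepsilon$ for small ε. For $\varepsilon\ge0.128$ it makes the classifier no better than guessing, in every dimension and at every signal strength.

The same example has $h_\mu^2\ge m^2/8$, so the leading term $2\varepsilon$ in the squared Hellinger bound is also exact as $\varepsilon\to0$. For comparison, the general oracle inequality of Baraud & Chen (2024) has constant $150$. The five-class simulation of Anonymous (2027, Table 2) reports squared Hellinger error $0.0385$ at $\varepsilon=0.02$, where $2\varepsilon/(1-\varepsilon)=0.0408$.

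### 3.2 The square root is forced

No change to ψ can repair the classifier while keeping the oracle inequality.

**Theorem 4.** *Let $\kappa\ge1$ and $0<\varepsilon\le1/2$. Take $\tau=0$, the two-point design with gap $m=\frac12\sqrt{\varepsilon/\kappa}$, any $B\ge b$, and $M$ sufficiently large. Every θ such that*

$$\bar h^2(Q^\star,Q_\theta)\le\kappa\inf_{\theta'}\bar h^2(Q^\star,Q_{\theta'})+\varepsilon/8$$

*has $\mathcal E(Q_\theta)=m$ and $\overline{\mathrm{TV}}(Q^\star,Q_\theta)\ge m/4$, although $\overline{\mathrm{TV}}(Q^\star,Q_{\theta_0})\le\varepsilon$.*

In particular, no procedure with values in the model satisfies both the Hellinger and the total variation oracle inequality with universal constants.

## 4 One Estimator for All Losses

Call $\Phi:[0,1]\to[0,\infty)$ *admissible* if $\Phi(0)=0$, $\Phi(u)/u$ is nondecreasing and $\Phi(u)/u^2$ is nonincreasing. With the convention $0/0=0$, set

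$$D_\Phi(p,q)=\sum_k\frac{p_k+q_k}{2}\,\Phi\Big(\frac{|p_k-q_k|}{p_k+q_k}\Big).$$

The choice $\Phi(u)=u$ gives total variation. The choice $\Phi(u)=u^2$ gives a loss between $h^2$ and $2h^2$. All intermediate powers are admissible, as are the Huber functions

$$H_t(u)=\max_{|v|\le t}(2uv-v^2),\qquad0<t\le1.$$

We abbreviate $D_{H_t}$ to $D_t$.

### 4.1 Construction

For $q$ with positive entries, the map $r\mapsto D_t(r,q)$ is convex and differentiable. Its gradient φ has coordinates $\varphi_k=v_k-v_k^2/2$, where $v_k$ is $(r_k-q_k)/(r_k+q_k)$ clipped to $[-t,t]$. Define

$$G_t(r,q;y)=\langle\varphi,r\rangle-\varphi_y.$$

Let $N=\lfloor n/2\rfloor$, $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ and $J=|\mathcal F_n||\mathcal T|$.

**Algorithm 1** Aggregation followed by label exchange

1. Set $w_{f,t}=1/J$ for $(f,t)\in\mathcal F_n\times\mathcal T$. For $i=1,\dots,N$:
   - For each $x$, let $R_i(\cdot\mid x)$ be the minimum-norm minimizer over $r\in\Delta_K$ of $\sum_{f,t}w_{f,t}D_t(r,Q_f(\cdot\mid x))$.
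   - Multiply each $w_{f,t}$ by $1+\frac1{144}G_t\big(R_i(\cdot\mid X_i),Q_f(\cdot\mid X_i);Y_i\big)$.
2. Put $R=N^{-1}\sum_iR_i$ and $y_1=g_R$. Let $y_2$ be a rule in $\{g_{Q_f}:f\in\mathcal F_n\}$ with the fewest errors on the first $N$ observations.
3. Put $r_j(x)=R(y_j(x)\mid x)$ and $u=(r_1-r_2)/(r_1+r_2)$. Let $\bar u$ be $u$ rounded down to $\mathcal T\cup\{0\}$. For $s\in\mathcal T\cup\{0\}$, let $g_s$ equal $y_2$ on $\{\bar u\le s\}$ and $y_1$ elsewhere. Choose $\hat s$ so that $g_{\hat s}$ has the fewest errors on the remaining observations.
4. Obtain $R'$ from $R$ by exchanging the probabilities of $y_1(x)$ and $y_2(x)$ wherever $\bar u(x)\le\hat s$. Return
$$\widehat Q(k\mid x)=(1-1/n)R'(k\mid x)+\mathbf 1\{k=g_{\hat s}(x)\}/n.$$

Step 1 controls every clipping level at once. The later steps make the plug-in rule competitive with direct error minimization. They alter $R$ only as far as the held-out labels support the change, which costs a constant factor in each loss.

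### 4.2 Theoretical performance

**Theorem 5.** *For every $P$ and $\xi>0$, the following statements hold together with probability at least $1-e^{-\xi}$.*

*(i) For all admissible Φ,*
$$\bar D_\Phi(Q^\star,\widehat Q)\le C\Big[\inf_{f\in\mathcal F}\bar D_\Phi(Q^\star,Q_f)+\Phi(\delta\wedge1)\Big].$$

*(ii) For every decomposition (1),*
$$\mathcal E(\widehat Q)\le\frac{\varepsilon}{1-\varepsilon}+2\inf_{f\in\mathcal F}\mathrm{TV}^\mu(Q_0,Q_f)+C\delta.$$

Taking $\Phi(u)=u^2$ gives the oracle inequality of Anonymous (2027, Theorem 1) for i.i.d. data. Taking $\Phi(u)=u$ gives a total variation oracle inequality for the same estimator. By Section 2, the first term in (ii) cannot be reduced.

The result applies to the Transformer class in Corollary 4 of that paper. Let β, $q$ and ζ be its smoothness, projection dimension and neighborhood thickness. If $P_0$ satisfies its assumptions, the entropy and approximation bounds proved there give

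$$\mathbb E\,\mathcal E(\widehat Q)\le\frac{\varepsilon}{1-\varepsilon}+O\Big(\big[(\log n)^2/n\big]^{\beta/(2\beta+q)}+\zeta^\beta\Big).$$

The intermediate losses give faster rates under a margin condition of the type used by Audibert & Tsybakov (2007). The contamination term remains linear.

**Corollary 6.** *Suppose that (1) holds and that, for all $s>0$,*
$$\mu\big\{x:0<\max_kQ_0(k\mid x)-Q_0(j\mid x)\le s\text{ for some }j\big\}\le c\,s^\alpha.$$
*On the event of Theorem 5,*
$$\mathcal E(\widehat Q)\le C\varepsilon+C_{c,\alpha}\Big[\inf_fh_\mu^2(Q_0,Q_f)+\delta^2\Big]^{\frac{1+\alpha}{2+\alpha}}.$$

They also show that the tradeoff in Theorem 4 has the right order.

**Corollary 7.** *For each $\kappa\ge1$, there is an estimator $\hat f_\kappa\in\mathcal F$ such that, with probability at least $1-e^{-\xi}$,*
$$\bar h^2(Q^\star,Q_{\hat f_\kappa})\le C\kappa\Big[\inf_f\bar h^2(Q^\star,Q_f)+\delta^2\Big].$$
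*On the same event, if (1) holds with $Q_0$ in the model, then*
$$\mathcal E(Q_{\hat f_\kappa})\le C\big(\varepsilon+\sqrt{\varepsilon/\kappa}+\delta+\kappa\delta^2\big).$$

These guarantees are statistical. Algorithm 1 enumerates a net, and we make no claim of computational efficiency for large models.

## A Appendix

Since $n\delta^2\ge1+\xi$, intersecting a bounded number of events only changes the constants.

### A.1 Proofs of the results in Section 3

For positive probability vectors, let

$$\Lambda(p,q)=-\sum_kp_k\,\psi\big(\sqrt{q_k/p_k}\big).$$

The function $s\mapsto-\psi(\sqrt s)$ is convex and vanishes at $1$. Thus Λ is an $f$-divergence and obeys the data processing inequality. We also use the identity $\psi(\sqrt s)=\tanh(\frac14\log s)$.

**Lemma 1.** *We have $h^2(p,q)\le\Lambda(p,q)$ and $\sum_kp_k\psi^2(\sqrt{q_k/p_k})\le2\Lambda(p,q)$. If $p_j-p_k=m>0$ and $q_j\le q_k$, then $\Lambda(p,q)\ge\gamma(m)$. The function γ is convex, and*

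$$\sqrt{\gamma(m)}-\sqrt{\gamma(m')}\ge(m-m')/\sqrt8\qquad\text{for }m\ge m'.$$

*Proof.* The first two claims follow from $\psi(s)\le(s-1)/2$ and $|\psi(s)|\le|s-1|$.

Next, send every label other than $j,k$ to one of these two with equal probability. This maps $p$ to $p'=(\frac{1+m}2,\frac{1-m}2)$ and $q$ to $(s,1-s)$ for some $s\le1/2$. The function $s\mapsto\Lambda(p',(s,1-s))$ is convex and is minimized at $(1+m)/2$. Therefore

$$\Lambda(p,q)\ge\Lambda\big(p',(\tfrac12,\tfrac12)\big)=\tfrac{1+m}2\psi(\sqrt{1+m})+\tfrac{1-m}2\psi(\sqrt{1-m})=\gamma(m).$$

The last equality uses $\psi(\sqrt{1+s})=(2+s-2\sqrt{1+s})/s$.

Finally, the series $\gamma(m)=-2\sum_{j\ge1}\binom{3/2}{2j+1}m^{2j}$ has positive coefficients. Hence γ is convex, and $\gamma(m)/m^2$ is nondecreasing and at least $1/8$. The last claim follows. □

**Proof of Theorem 1.** Put $Z_g=\psi\big(\sqrt{Q_g(Y\mid X)/Q_{f_0}(Y\mid X)}\big)$ and $L_g=\Lambda^\mu(Q_0,Q_g)$. Since $|Z_g|\le1$, Lemma 1 gives

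$$|\mathbb EZ_g+(1-\varepsilon)L_g|\le\varepsilon,\qquad\mathbb EZ_g^2\le2L_g+\varepsilon.$$

Apply Bernstein's inequality and a union bound over $\mathcal F_n$. Passing to a net point changes $Z_g$ and $L_g$ by at most $1/(2n)$. Thus, with probability at least $1-e^{-\xi}$, all $g\in\mathcal F$ satisfy

$$\big|n^{-1}\rho_n(f_0,g)+(1-\varepsilon)L_g\big|\le\varepsilon+C\delta\big(\sqrt{L_g}+\sqrt\varepsilon+\delta\big).\tag{5}$$

Maximizing over $L_g\ge0$ gives $n^{-1}\Upsilon_n(f_0)\le\varepsilon+C\delta(\sqrt\varepsilon+\delta)$. By antisymmetry of $\rho_n$,

$$-\rho_n(f_0,\hat f)\le\Upsilon_n(\hat f)\le\Upsilon_n(f_0)+1.$$

Using (5) at $g=\hat f$, we obtain

$$(1-\varepsilon)L_{\hat f}\le2\varepsilon+C\delta\big(L_{\hat f}^{1/2}+\sqrt\varepsilon+\delta\big),\qquad\text{so}\qquad L_{\hat f}^{1/2}\le\sqrt{\frac{2\varepsilon}{1-\varepsilon}}+C\delta.$$

The Hellinger bound follows from $h^2\le\Lambda$. Lemma 1 applied to the integrand in (2), followed by Jensen's inequality, gives $\gamma(\mathcal E(Q_{\hat f}))\le L_{\hat f}$. The last claim of Lemma 1 now yields the excess risk bound when $\varepsilon\le\varepsilon^\star$. For larger ε that bound is trivial. □

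**Proof of Theorem 2.** Let $\rho_0(\theta,\theta')$ and $\rho_1(\theta,\theta')$ be the expectations of $\psi(\sqrt{Q_{\theta'}/Q_\theta})$ under $P_0$ and $P_1$. Put

$$\Upsilon(\theta)=\sup_{\theta'}\big[(1-\varepsilon)\rho_0(\theta,\theta')+\varepsilon\rho_1(\theta,\theta')\big].$$

By continuity we may work on the whole ball. The function $\rho_0$ is $1/4$-Lipschitz in each argument. Set $\lambda=M^{-1/2}$. All $o(1)$ terms below refer to $M\to\infty$ and are uniform in $\theta,\theta'$.

*Step 1: Parameters with $\langle\theta,z\rangle\le0$ gain nothing on clean data.* Let $\theta\ne0$ be such a parameter, and let $S=\langle\theta,X\rangle$. Write $\theta_0=c\theta+w$ with $c\le0$ and $w\perp\theta$. Given $S$, the variable $\langle w,X\rangle$ is symmetric. Since $\sigma-\frac12$ is odd and increasing, $\pi(S)=P_0(Y=1\mid S)$ satisfies $(\pi(S)-\frac12)S\le0$, with $\pi(S)=\frac12$ when $S=0$. The plug-in rule of θ therefore has clean error at least $1/2$.

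With the increasing function $\chi(s)=\psi(\sqrt{2\sigma(s)})$, we also have

$$\rho_0(0,\theta)=\mathbb E\Big[\frac{\chi(S)+\chi(-S)}2+\big(\pi(S)-\tfrac12\big)\big(\chi(S)-\chi(-S)\big)\Big]\le0.\tag{6}$$

Indeed, the first term is minus a value of Λ, and the second is nonpositive.

*Step 2: Parameters with $\langle\theta,z\rangle\ge0$ lose to a nearby challenger.* Take $\theta'=(1-\lambda)\theta-\lambda Bz$, which lies in the ball. Then $\rho_0(\theta,\theta')\ge-\lambda B/2$. At the contaminating point, the logit of θ is some $s\ge\tau$, and that of θ′ is at most $s-B\sqrt M$. The likelihood ratio there is at least

$$\frac{1+e^s}{1+e^{s-B\sqrt M}}\ge\frac{1+e^\tau}{1+e^{\tau-B\sqrt M}}.$$

Hence $\Upsilon(\theta)\ge\varepsilon\,\psi(\sqrt{1+e^\tau})-o(1)$.

*Step 3: A reversed parameter does better.* Let $\theta_1=-\lambda Bz$. It assigns probability $1-o(1)$ to the contaminating label.

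- If $\langle\theta',z\rangle\ge\lambda$, then $\rho_1(\theta_1,\theta')=-1+o(1)$ and $\rho_0(\theta_1,\theta')\le\Gamma+o(1)$.
- If $\langle\theta',z\rangle<\lambda$, then $\rho_1(\theta_1,\theta')\le o(1)$. Also $\rho_0(\theta_1,\theta')\le o(1)$, by (6) and the Lipschitz property.

Thus $\Upsilon(\theta_1)\le\max\{(1-\varepsilon)\Gamma-\varepsilon,0\}+o(1)$. By (4), for large $M$,

$$\Upsilon(\theta_1)<\inf_{\langle\theta,z\rangle\ge0}\Upsilon(\theta).$$

For fixed $M$, the summands of $\rho_n$ are bounded and Lipschitz on a compact parameter set. Hence $\Upsilon_n/n\to\Upsilon$ uniformly, in probability. With Step 1, this proves the first assertion.

*Step 4: Bounds on Γ.* Clearly $\Gamma\le\psi(\sqrt2)=3-2\sqrt2$. At a clean covariate, put $a=2Q_0(1\mid x,0)-1$ and $s=2Q_\theta(1\mid x,0)-1$. The conditional contrast is

$$\tfrac12\big[\psi(\sqrt{1+s})+\psi(\sqrt{1-s})\big]+\tfrac a2\big[\psi(\sqrt{1+s})-\psi(\sqrt{1-s})\big]\le-\frac{s^2}8+\frac{5|as|}8\le a^2.$$

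Here we used $\Lambda\ge h^2\ge s^2/8$ and $\psi(\sqrt{1+s})=s/(1+\sqrt{1+s})^2$.

In the two-point design with $B=b$, symmetry lets us take $a=m$ and $|s|\le m$. The contrast is concave in $s$, and its derivative at $s=m$ is

$$\tfrac18\big[\operatorname{sech}^2\big(\tfrac14\log(1+m)\big)-\operatorname{sech}^2\big(\tfrac14\log(1-m)\big)\big]\ge0.$$

Its maximum is therefore attained at $s=m$ and equals $\gamma(m)$. □

**Proof of Theorem 4.** Take $z=1$. If $\theta\ge0$, the contaminating label receives probability at most $1/2$. Hence $\bar h^2(Q^\star,Q_\theta)\ge\varepsilon(1-2^{-1/2})>\varepsilon/4$.

For $\theta_1=-B/\sqrt M$, as $M\to\infty$,

$$\bar h^2(Q^\star,Q_{\theta_1})\to(1-\varepsilon)\Big[1-\frac{\sqrt{1+m}+\sqrt{1-m}}2\Big]<\frac{m^2}2=\frac{\varepsilon}{8\kappa}.$$

For large $M$, the assumed inequality gives $\bar h^2(Q^\star,Q_\theta)\le\varepsilon/4$, so $\theta<0$. At both clean covariates, the plug-in rule then disagrees with the Bayes rule and the total variation error is at least $m/2$. Finally, $Q^\star=Q_{\theta_0}$ outside a point of mass ε. □

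### A.2 Proofs of the results in Section 4

We have $D_t(p,q)=\sum_kd_t(p_k,q_k)$, where

$$d_t(a,b)=\max_{|v|\le t}\Big[(a-b)v-\frac{(a+b)v^2}2\Big].\tag{7}$$

This representation gives convexity and the gradient formula in Section 4.1. We repeatedly use

$$\min(u^2,tu)\le H_t(u)\le\min(u^2,2tu).\tag{8}$$

**Lemma 2.** *For $a,b,c\ge0$ and $|v|\le t$,*

$$d_t(a,c)\le12\,[d_t(a,b)+d_t(b,c)],\tag{9}$$
$$av^2\le3bv^2+8d_t(a,b),\tag{10}$$
$$|a-b|\,|v|\le bv^2/2+5d_t(a,b).\tag{11}$$

*Proof.* Let $d'(a,b)=\min\{(a-b)^2/(a+b),\,t|a-b|\}$. By (8), $d'/2\le d_t\le d'$. The function $d'$ increases as either argument moves away from the other. Suppose that $a<c$, and let $s=(a+c)/2$. If $b\ge s$, then $d'(a,b)\ge d'(a,s)\ge d'(a,c)/4$. Otherwise $d'(b,c)\ge d'(s,c)\ge d'(a,c)/6$. This proves (9).

Inequality (10) is immediate if $a\le3b$. Otherwise $d_t(a,b)\ge\frac a2H_t(\frac12)\ge at/8\ge av^2/8$.

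Finally, use $\pm v/4$ in (7) and apply (10):

$$\tfrac14|a-b|\,|v|\le d_t(a,b)+\tfrac1{32}(a+b)v^2\le\tfrac54d_t(a,b)+\tfrac18bv^2.\qquad\square$$

**Lemma 3.** *Let $p,r,q\in\Delta_K$ with $q$ positive. Let $Y\sim p$ and $G=G_t(r,q;Y)$. Then $|G|\le2$, and*

$$\mathbb EG\ge D_t(r,q)-D_t(p,q),\qquad\mathbb EG^2\le36\,[D_t(r,q)+D_t(p,q)].$$

*Proof.* The coordinates of φ lie in an interval of length $2t$, so $|G|\le2$. Since $\mathbb EG=\langle\varphi,r-p\rangle$, the first inequality follows from convexity.

We have $|\varphi_k|\le\frac32|v_k|$ and $(r_k+q_k)v_k^2\le2d_t(r_k,q_k)$. Together with (10), these give

$$\mathbb EG^2\le2\sum_k(r_k+p_k)\varphi_k^2\le\frac92\Big[3\sum_k(r_k+q_k)v_k^2+8D_t(p,q)\Big]\le27D_t(r,q)+36D_t(p,q).\qquad\square$$

**Proposition 1.** *With probability at least $1-e^{-\xi}$, all $t\in[1/n,1]$ satisfy*

$$\bar D_t(Q^\star,R)\le C\Big[\inf_{f\in\mathcal F}\bar D_t(Q^\star,Q_f)+\delta^2\Big].$$

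*Proof.* Let $\eta=1/144$, and let $G_{i,f,t}$ be the value of $G_t$ used in the $i$th update. First-order optimality of $R_i(\cdot\mid X_i)$, in the direction of the vertex $Y_i$, gives $\sum_{f,t}w_{f,t}G_{i,f,t}\le0$ for the current weights. The weights stay positive and their sum never increases. Consequently, for every $(f,t)$,

$$\prod_{i=1}^N(1+\eta G_{i,f,t})\le J.\tag{12}$$

Fix $(f,t)$, and put $U_i=\bar D_t(R_i,Q_f)$ and $U^\star=\bar D_t(Q^\star,Q_f)$. The function $R_i$ depends only on the first $i-1$ observations. Lemma 3 and the inequality $(1+s)^{-1}\le1-s+2s^2$, valid for $|s|\le1/2$, give

$$\mathbb E\big[(1+\eta G_{i,f,t})^{-1}\mid\text{past}\big]\le1-\eta(U_i-U^\star)+72\eta^2(U_i+U^\star)\le e^{-\eta(U_i-3U^\star)/2}.$$

Thus $\prod_ie^{\eta(U_i-3U^\star)/2}(1+\eta G_{i,f,t})^{-1}$ has mean at most one. By Markov's inequality and a union bound, it is at most $Je^\xi$ for all $(f,t)$ with probability at least $1-e^{-\xi}$. Combining this with (12) and convexity,

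$$\bar D_t(R,Q_f)\le\frac1N\sum_iU_i\le3\bar D_t(Q^\star,Q_f)+\frac{288(2\log J+\xi)}N.$$

The last term is at most $C\delta^2$. Every $f\in\mathcal F$ has a net point $f'$ with $\bar D_t(Q_f,Q_{f'})\le n^{-2}$, so (9) proves the claim for $t\in\mathcal T$. It extends to $[1/n,1]$ because $H_t\le H_{t'}\le4H_t$ for $t\le t'\le2t$. □

**Proposition 2.** *The plug-in rule of $\widehat Q$ is $g_{\hat s}$. With probability at least $1-e^{-\xi}$, all $t\in[1/n,1]$ satisfy*

$$\bar D_t(Q^\star,\widehat Q)\le C\big[\bar D_t(Q^\star,R)+\delta^2\big].$$

*Proof.* The label $g_{\hat s}(x)$ maximizes $R'(\cdot\mid x)$, so it is the unique maximizer of $\widehat Q(\cdot\mid x)$.

Condition on the first $N$ observations. As above, it suffices to treat $t\in\mathcal T$. For $s\in\mathcal T\cup\{0\}$, define

$$v=\min(\bar u,t)\,\mathbf 1\{\bar u\le s\},\qquad S_{s,t}=\int(r_1+r_2)\,uv\,dP_X,$$
$$Z_{s,t}=v(X)\big[\mathbf 1\{Y=y_2(X)\}-\mathbf 1\{Y=y_1(X)\}\big].$$

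Write $p_j(x)=Q^\star(y_j(x)\mid x)$. Note that $v\le u$, that $v=0$ where $y_1=y_2$, and that $r_1-r_2=(r_1+r_2)u$. By (11) and (10),

$$\mathbb EZ_{s,t}=\int v\,[(p_2-r_2)-(p_1-r_1)]\,dP_X-S_{s,t}\le5\bar D_t(Q^\star,R)-\tfrac12S_{s,t},$$
$$\mathbb EZ_{s,t}^2\le3S_{s,t}+8\bar D_t(Q^\star,R).$$

Let $\widehat{\mathbb E}$ denote the average over the last $n-N$ observations. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\xi}$, all $(s,t)$ satisfy

$$\widehat{\mathbb E}Z_{s,t}\le C\big[\bar D_t(Q^\star,R)+\delta^2\big]-\tfrac14S_{s,t}.\tag{13}$$

The choice of $\hat s$ implies that, for every real $s'\ge0$,

$$\widehat{\mathbb E}\Big[\mathbf 1\{s'<\bar u\le\hat s\}\big(\mathbf 1\{Y=y_2\}-\mathbf 1\{Y=y_1\}\big)\Big]\ge0.$$

Indeed, for $s'<\hat s$ the left side is the empirical error of $g_s$ minus that of $g_{\hat s}$, where $s$ is $s'$ rounded down to the grid. For $s'\ge\hat s$ it vanishes. Integrating over $s'\in[0,t]$ gives $\widehat{\mathbb E}Z_{\hat s,t}\ge0$. Hence (13) yields

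$$S_{\hat s,t}\le C\big[\bar D_t(Q^\star,R)+\delta^2\big].$$

Where two probabilities are exchanged, $D_t(R,R')=(r_1+r_2)H_t(u)$. If $\bar u>0$, then $u\le2\bar u$ and $H_t(u)\le4u\min(\bar u,t)$. If $\bar u=0$, then $u\le1/n$. Therefore $\bar D_t(R,R')\le4S_{\hat s,t}+n^{-2}$. Also $\bar D_t(R',\widehat Q)\le2/n$ by (8). Two applications of (9) finish the proof. □

**Proof of Theorem 5.** (i) By Propositions 1 and 2,

$$\bar D_t(Q^\star,\widehat Q)\le C\big[\bar D_t(Q^\star,Q_f)+\delta^2\big]\qquad\text{for all }f\in\mathcal F,\ t\in[1/n,1].\tag{14}$$

The rest of the argument is deterministic. If $\delta\ge1$, use $D_\Phi\le\Phi(1)$. Otherwise, put $\omega(u)=\Phi(u)/u$ for $u\ge\delta$ and $\omega(u)=u\Phi(\delta)/\delta^2$ for $u\le\delta$. Then

$$u\omega(u)\le\Phi(u)\le u\omega(u)+\Phi(\delta).$$

The function ω is nondecreasing and $\omega(u)/u$ is nonincreasing. Hence $\omega(u')\le\omega(u)(1+u'/u)$ for all $u'$ and all $u>0$. The least concave majorant $\tilde\omega$ therefore satisfies $\omega\le\tilde\omega\le2\omega$.

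We also have $\tilde\omega(u)\le\min\{u\Phi(\delta)/\delta^2,\omega(1)\}$. It follows that $\tilde\omega$ is linear on $[0,\delta]$ and nondecreasing on $[0,1]$. Thus

$$\tilde\omega(u)=\int_{[\delta,1]}\min(u,t)\,\nu(dt)$$

for a positive measure ν of mass $\Phi(\delta)/\delta^2$. By (8),

$$\Phi(u)-\Phi(\delta)\le\int H_t(u)\,\nu(dt)\le4\Phi(u).$$

Since $\delta\ge1/n$, we may integrate (14) against ν. This proves (i).

(ii) Let $\mathcal R(g)=P(g(X)\ne Y)$. Apply Hoeffding's inequality to the rules indexed by $\mathcal F_n$ on the first part of the sample, and to the rules $g_s$ on the second. Since $g_1=y_2$,

$$\mathcal R(g_{\hat s})\le\min_{f\in\mathcal F_n}\mathcal R(g_{Q_f})+C\delta.$$

The errors of two rules under $P_1$ differ by at most one. Hence, for $f\in\mathcal F_n$,

$$(1-\varepsilon)\big[\mathcal E(\widehat Q)-\mathcal E(Q_f)\big]\le\varepsilon+C\delta.$$

Now use $\mathcal E(Q_f)\le2\mathrm{TV}^\mu(Q_0,Q_f)$. Passing from $\mathcal F_n$ to $\mathcal F$ costs at most $2/n$. □

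**Proof of Corollary 6.** Let $a=(1-\varepsilon)\,d\mu/dP_X$, and let $Q_1$ be the conditional law under $P_1$. Then $Q^\star=aQ_0+(1-a)Q_1$ and $\int(1-a)\,dP_X=\varepsilon$. Convexity and (8) give

$$\bar D_t(Q^\star,Q_0)\le2\varepsilon t,\qquad\bar D_t(Q^\star,Q_f)\le2h_\mu^2(Q_0,Q_f)+2\varepsilon t.$$

Put $r^2=\inf_fh_\mu^2(Q_0,Q_f)+\delta^2$. Theorem 5(i), inequality (9) and $\mu\le2P_X$ yield

$$D_t^\mu(Q_0,\widehat Q)\le C(\varepsilon t+r^2),\qquad0<t\le1.\tag{15}$$

Let $\ell(x)$ be the integrand of $\mathcal E(\widehat Q)$ in (2). Jensen's inequality gives $D_t\ge H_t(\mathrm{TV})$. Where $\ell\ge2t$, we therefore have $D_t(Q_0,\widehat Q)\ge H_t(\ell/2)\ge t\ell/2$. Splitting the integral at $\ell=2t$ gives

$$\mathcal E(\widehat Q)\le c(2t)^{1+\alpha}+C(\varepsilon+r^2/t).$$

Take $t=r^{2/(2+\alpha)}$ if $r\le1$. For $r>1$ the claim is trivial. □

**Proof of Corollary 7.** Both claims are trivial for $\kappa>n$, so let $t=1/\kappa\ge1/n$. Choose $\hat f_\kappa\in\mathcal F_n$ to minimize $\sum_{i>N}D_t(R(\cdot\mid X_i),Q_f(\cdot\mid X_i))$. The summands lie in $[0,1]$, so Bernstein's inequality and a union bound give

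$$\bar D_t(R,Q_{\hat f_\kappa})\le C\Big[\min_{f\in\mathcal F_n}\bar D_t(R,Q_f)+\delta^2\Big].$$

By Proposition 1 and (9), inequality (14) holds for $Q_{\hat f_\kappa}$ at this value of $t$. The first claim follows from $th^2\le D_t\le2h^2$.

If $Q_0$ is in the model, the argument for (15) gives $D:=D_t^\mu(Q_0,Q_{\hat f_\kappa})\le C(\varepsilon t+\delta^2)$. By Jensen's inequality and (8), $\mathrm{TV}^\mu(Q_0,Q_{\hat f_\kappa})\le\sqrt D+D/t$. The excess risk is at most twice this quantity, which proves the second claim. □
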